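# A parity proof that matching forests induce a valuated delta-matroid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matching forests in mixed graphs include both matchings and branchings as special cases. Takazawa proved that, in any finite mixed graph with real edge weights, the maximum weight of a matching forest with a prescribed root set satisfies a simultaneous exchange inequality, so that it is a valuated delta-matroid in a sense that does not require evenness. His proof uses an exchange lemma for matching forests. That lemma rests on Schrijver's exchange lemma for branchings, and hence on Edmonds' disjoint branchings theorem.

We give a short proof of the same theorem that needs none of these three results. We replace each arc by two undirected edges and count the matchings of the resulting graph modulo two. Switching along a cycle cancels the matchings that do not represent matching forests, and switching along a path gives a classical quadratic identity. The theorem follows by comparing degrees in this identity.

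## 1 Introduction

Giles [8] defined *matching forests* in order to treat matchings and branchings together. Let $G=(V,E,A)$ be a finite mixed graph, where $E$ consists of undirected edges and $A$ of directed edges, or *arcs*. Parallel edges are allowed. An arc $uv$ goes from $u$ to $v$, and its only *head* is $v$. An undirected edge $uv$ has the two heads $u$ and $v$.

A set $F\subseteq E\cup A$ is a *matching forest* if no two of its edges share a head and it contains no cycle when directions are ignored. No matching forest contains a loop, so we may assume that $G$ is loopless. The *root set* $R(F)$ consists of the vertices that are heads of no edge in $F$. For $w\in\mathbf R^{E\cup A}$, write $w(F)=\sum_{e\in F}w(e)$. We study

$$\mathcal F_{MF}=\{R(F)\mid F\text{ is a matching forest}\}$$

and

$$f_{MF}(S)=\max\{w(F)\mid F\text{ is a matching forest},\ R(F)=S\}\qquad(S\subseteq V),$$

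where $\max\emptyset=-\infty$.

### 1.1 Background

Let $\triangle$ denote symmetric difference. For $f:2^V\to\mathbf R\cup\{-\infty\}$, let $\operatorname{dom}f$ be the family of sets on which $f$ is finite. Following Takazawa [17], we call $f$ a *valuated delta-matroid* if $\operatorname{dom}f\ne\emptyset$ and the following holds.

**(V-SDM)** For all $S_1,S_2\in\operatorname{dom}f$ and $s\in S_1\triangle S_2$, there is $t\in S_1\triangle S_2$ such that

$$f(S_1\triangle\{s,t\})+f(S_2\triangle\{s,t\})\ge f(S_1)+f(S_2).$$

Here $t=s$ is permitted, in which case $\{s,t\}=\{s\}$. Requiring $t\neq s$ gives the earlier notion of Dress and Wenzel [4]. A pair $(V,\mathcal F)$ is a *simultaneous delta-matroid* if the function equal to $0$ on $\mathcal F$ and to $-\infty$ elsewhere is a valuated delta-matroid. Such a pair is in particular a delta-matroid [1].

Takazawa [17] showed that $f_{MF}$ satisfies (V-SDM). His argument has three layers.

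1. Edmonds' theorem [6] characterizes when disjoint branchings with prescribed root sets exist.
2. From it, Schrijver [15] derived a criterion, in terms of source components, for redistributing the roots of two branchings.
3. Adapting another argument from [15], Takazawa encodes the source components by an auxiliary matching and superposes it on the undirected parts of two matching forests. He switches along a path and then rebuilds the directed parts by Schrijver's criterion [17, Lemma 6].

A second route regards $f_{MF}$, up to complementation, as the convolution of the corresponding functions for matchings and branchings. Murota [13, Theorem 4.7], building on Kobayashi, Murota and Tanaka [11], proved that convolution preserves the relevant exchange property. This route needs both that theorem and the branching case, whose proof in [14, 17] again uses the first two layers above. The short argument in [17, § 2.2], based on Bouchet's union theorem [2], gives only the ordinary, unweighted delta-matroid axiom.

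### 1.2 Contributions

We give a self-contained proof of the two main theorems of [17], with no additional assumption on the graph or the weights.

**Theorem 1** (Takazawa [17]). *The pair $(V,\mathcal F_{MF})$ is a simultaneous delta-matroid for every finite mixed graph $G=(V,E,A)$.*

**Theorem 2** (Takazawa [17]). *The function $f_{MF}$ is a valuated delta-matroid, in the sense of* (V-SDM)*, for every finite mixed graph $G=(V,E,A)$ and every $w\in\mathbf R^{E\cup A}$.*

The difficulty in exchanging edges between two matching forests is that directed cycles may appear, and the three layers above serve to avoid them. We allow the cycles to appear and arrange that every configuration containing one is counted an even number of times. The proof then uses only two standard facts: the symmetric difference of two matchings consists of alternating paths and cycles, and a product of nonzero polynomials over a field is nonzero. It needs no packing theorem, no source components and no separate treatment of branchings.

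The ingredients have the following precedents.

- Matching forests are known to reduce to linear matroid parity (see [16]), for which Lovász [12] gave a skew-symmetric matrix formulation. Our auxiliary graph is a graphical form of such a reduction. Matrix-rank formulations of matching forests appear in Webb [18] and Geelen [7].
- Cancelling cycles, as in Lemma 3, is familiar from combinatorial proofs of the matrix-tree theorem [3, 20].
- Lemma 4 is the characteristic-two case of Wenzel's Pfaffian identity [19, Proposition 2.3]; see also [5]. We prove it by the path switching used by Knuth [10] and Hamel [9].
- Obtaining valuated delta-matroids from valuations of Pfaffians is due to Dress and Wenzel [4, 19].

The contribution here is to combine these ideas into a direct proof of Theorems 1 and 2, which occupies § 2.1 and § 2.2.

## 2 Matching forests and matchings modulo two

We first express $f_{MF}$ through the degrees of polynomials that count matchings. We then deduce (V-SDM) from an identity among these polynomials.

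### 2.1 An auxiliary graph

Let $V'=\{v'\mid v\in V\}$ be a disjoint copy of $V$. Define an undirected graph $H$ on $V\cup V'$, with labelled edges, as follows.

- Each undirected edge $e=uv\in E$ gives one edge $uv$, labelled $e$.
- Each arc $a=uv\in A$ gives two edges $u'v$ and $vv'$, both labelled $a$.

Edges with different labels are distinct, even if they have the same ends. For a matching $N$ in $H$, let $\partial N$ be the set of vertices it covers and $F(N)$ the set of its labels. We call $N$ a *lift* of $F(N)$.

The ends in $V$ of an edge of $H$ are exactly the heads of its label. Hence the edges of a matching $N$ have distinct labels, and

$$\text{no two edges of }F(N)\text{ share a head, and their heads form the set }V\cap\partial N.\tag{1}$$

Take a variable $x_e$ for each $e\in E\cup A$, and write $x^F=\prod_{e\in F}x_e$. For $X\subseteq V\cup V'$, define a polynomial **over the two-element field** by

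$$p(X)=\sum_{N:\ \partial N=X}x^{F(N)},$$

where $N$ ranges over matchings in $H$.

Give $x_e$ the degree $w(e)$, so that $x^F$ has degree $w(F)$. Let $\deg q$ be the largest degree of a monomial with nonzero coefficient in $q$, with $\deg0=-\infty$. Then $\deg(q_1+q_2)\le\max\{\deg q_1,\deg q_2\}$. Also $\deg(q_1q_2)=\deg q_1+\deg q_2$, because the top-degree parts of two nonzero polynomials have a nonzero product.

**Lemma 3.** *For every $S\subseteq V$,*

$$f_{MF}(S)=\max\{\deg p(X)\mid X\subseteq V\cup V',\ V\setminus X=S\}.$$

*Proof.* The coefficient of $x^F$ in $p(X)$ is the parity of the number of lifts $N$ of $F$ with $\partial N=X$.

Suppose that $F$ has a lift but is not a matching forest. By (1), $F$ contains a cycle $C$; fix one, say with $k$ edges. These edges have pairwise disjoint sets of heads among $k$ vertices, so they are all arcs. The $2k$ edges of $H$ with labels in $C$ therefore form a cycle $\tilde C$, obtained from the copy of $C$ on $V'$ by subdividing each arc with its head. Every lift $N$ of $F$ contains exactly one edge with each label in $C$, and so it contains a perfect matching of $\tilde C$. Thus $N\mapsto N\triangle\tilde C$ pairs off the lifts of $F$ without changing $\partial N$, and $x^F$ occurs in no $p(X)$.

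By (1), every monomial of $p(X)$ is therefore $x^F$ for a matching forest $F$ with $R(F)=V\setminus X$. This gives $\deg p(X)\le f_{MF}(V\setminus X)$.

Conversely, let $F$ be a matching forest with $R(F)=S$. Lift it by keeping its undirected edges and choosing $vv'$ for each arc $uv$. Let $X$ be the set covered by this lift, so that $V\setminus X=S$. The edges of $H$ with labels in $F$ form a forest, namely a subdivided copy of $F\cap A$ together with isolated edges for $F\cap E$. Two distinct matchings covering the same set have a cycle in their symmetric difference, so $F$ has no other lift $N$ with $\partial N=X$. Hence $x^F$ occurs in $p(X)$, and $\deg p(X)\ge w(F)$. □

### 2.2 The exchange property

**Lemma 4** (Wenzel [19]). *Let $X_1,X_2\subseteq V\cup V'$, let $D=X_1\triangle X_2$, and let $s\in D$. Then*

$$p(X_1)\,p(X_2)=\sum_{r\in D\setminus\{s\}}p(X_1\triangle\{s,r\})\,p(X_2\triangle\{s,r\}).\tag{2}$$

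*Proof.* Put $Y_i=X_i\triangle\{s\}$ for $i=1,2$. In characteristic two, (2) says that

$$\sum_{r\in D}p(Y_1\triangle\{r\})\,p(Y_2\triangle\{r\})=0.$$

The left-hand side is the sum of $x^{F(N_1)}x^{F(N_2)}$ over all triples $(r,N_1,N_2)$ in which $r\in D$ and $N_i$ is a matching with $\partial N_i=Y_i\triangle\{r\}$ for $i=1,2$.

In such a triple $\partial N_1\triangle\partial N_2=D$. Hence $N_1\triangle N_2$ consists of disjoint alternating cycles and paths, and the ends of the paths are exactly the vertices of $D$. Let $P$ be the path with one end $r$, and let $r^*\in D\setminus\{r\}$ be its other end. Then $N_i\triangle P$ is a matching, and the set it covers is $\partial N_i\triangle\{r,r^*\}=Y_i\triangle\{r^*\}$. The map

$$(r,N_1,N_2)\mapsto(r^*,\,N_1\triangle P,\,N_2\triangle P)$$

preserves $N_1\triangle N_2$, so it is an involution on the triples. It has no fixed point, since $r^*\ne r$. It only moves edges between the two matchings, so it preserves the monomial. The terms therefore cancel in pairs. □

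*Proof of Theorem 2.* The empty matching forest shows that $V\in\operatorname{dom}f_{MF}$. Let $S_1,S_2\in\operatorname{dom}f_{MF}$ and $s\in S_1\triangle S_2$. By Lemma 3, choose $X_i$ with $V\setminus X_i=S_i$ and $\deg p(X_i)=f_{MF}(S_i)$ for $i=1,2$. Then $(X_1\triangle X_2)\cap V=S_1\triangle S_2$, so Lemma 4 applies to $s$.

The left-hand side of (2) is nonzero and has degree $f_{MF}(S_1)+f_{MF}(S_2)$. Some term on the right has at least this degree. That is, some $r\in(X_1\triangle X_2)\setminus\{s\}$ satisfies

$$\deg p(X_1\triangle\{s,r\})+\deg p(X_2\triangle\{s,r\})\ge f_{MF}(S_1)+f_{MF}(S_2).\tag{3}$$

Put $t=r$ if $r\in V$, and $t=s$ if $r\in V'$. In both cases $t\in S_1\triangle S_2$ and $V\setminus(X_i\triangle\{s,r\})=S_i\triangle\{s,t\}$. By Lemma 3, the left-hand side of (3) is at most

$$f_{MF}(S_1\triangle\{s,t\})+f_{MF}(S_2\triangle\{s,t\}).$$

This proves (V-SDM). □

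Theorem 1 is the case $w=0$ of Theorem 2.

### 2.3 Remarks

The proof explains why (V-SDM) allows $t=s$. In $H$, an exchange always involves two distinct vertices $s$ and $r$. When $r$ lies in $V'$, only the change at $s$ is visible in the root sets.

The smallest instance of the cancellation is a directed cycle with two arcs $a=uv$ and $b=vu$. Here $H$ is a cycle of length four. Its two perfect matchings are both lifts of $\{a,b\}$, so $p(V\cup V')=2x_ax_b=0$. This agrees with the fact that the empty set is not a root set of this graph.

The auxiliary result [17, Lemma 6] carries extra information: the two new matching forests can be chosen to repartition the edges of the two old ones. Theorems 1 and 2 do not assert this, and our argument neither uses nor reproves it. The algorithms in [17, §§ 3–4] are also outside the scope of this paper.
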